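\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm, amssymb, amsmath}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\AS}{\mathrm{AS}}
\newcommand{\ShS}{\mathrm{SS}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{define}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Ordinal Agreement of Axiomatic Attribution Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Aumann-Shapley and Shapley-Shubik methods always give equal attributions exactly when the characteristic function is multilinear up to an additively separable term. We ask when they merely put the variables in the same order, and we give three answers.
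First, among analytic functions on a box with nowhere vanishing partial derivatives, exactly two new families appear: monotone functions of a weighted sum, and monotone functions of a product $\prod_i (x_i-a_i)$. Agreement on the leading variable for small changes already forces such a function into one of the three families.
Second, we list all analytic functions on $\RR^n$, depending on every variable, for which the two methods never order a pair of variables oppositely. The list includes even convex functions of an affine form, and it is longer for $n=2$ than for $n \geq 3$.
Third, for $C^3$ functions of $n \geq 3$ variables whose partial derivatives are non-zero on a dense set, methods that always agree on the variable of largest absolute attribution must give equal attributions. This holds for the two classical methods and for any two axiomatic methods that treat $x_1^2x_2$ differently.
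\end{abstract}

\maketitle

\section{Introduction}

\subsection{The ranking problem}

An attribution method takes a characteristic function $f$ of $n \geq 2$ variables and a change of these variables from $r$ to $s$, and it splits $f(s)-f(r)$ into attributions $z_1,\ldots,z_n$. Sun and Sundararajan \cite{SuSu} showed that natural axioms determine the attributions when $f$ lies in the class
\[
\M = \{\text{sums of a multilinear function and an additively separable function}\}.
\]
They also showed that for every sufficiently smooth $f$ outside $\M$, the Aumann-Shapley and Shapley-Shubik methods, which both satisfy the axioms, differ on some change.

Often, however, only the order of the attributions is used. A manager wants to know which department is most responsible for an overrun, and a lender reports the main reasons for a refusal. For such purposes the choice of method is harmless whenever it leaves the order unchanged.

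\begin{example}\label{ex:intro}
Let two variables change from $(1,1)$ to $(2,5)$. For $f = x_1^2x_2^2$, Aumann-Shapley gives $(35,64)$ and Shapley-Shubik gives $(39,60)$. The numbers differ, but both methods blame the second variable more. For $f = x_1^2x_2$, Aumann-Shapley gives $(29/3,28/3)$ and Shapley-Shubik gives $(9,10)$, so the methods blame different variables.
\end{example}

We will see that the first function never produces such a conflict, although it is not in $\M$. Our aim is to find the functions with this property.

\subsection{Axioms and methods}

A \emph{box} is a product of $n$ open intervals, possibly unbounded. Given a $C^1$ function $f$ on a box and points $r,s$ of the box, we put
\[
x = \frac{r+s}{2}, \qquad h = \frac{s-r}{2}, \qquad F(u) = f(x_1+h_1u_1,\ldots,x_n+h_nu_n) \quad \text{for } u \in [-1,1]^n.
\]
We write $F^{ij}$ for $F$ with the arguments $u_i$ and $u_j$ exchanged.

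\begin{define}
A method $z$ is \emph{admissible} if $z_i(r,s,f) = \zeta_i(F)$ for linear functionals $\zeta_i$ on $C^1([-1,1]^n)$ with the following properties.
\begin{itemize}
\item \texttt{Completeness}: $\sum_i \zeta_i(F) = F(1,\ldots,1)-F(-1,\ldots,-1)$.
\item \texttt{Conditional Nonnegativity}: if $\partial_i F \geq 0$, then $\zeta_i(F) \geq 0$.
\item \texttt{Anonymity}: $\zeta_i(F^{ij}) = \zeta_j(F)$, and $\zeta_k(F^{ij}) = \zeta_k(F)$ for $k \neq i,j$.
\end{itemize}
The \emph{cubic constant} of the method is $\vartheta(z) = \zeta_1(u_1^2u_2)$.
\end{define}

This packages the axioms of \cite{SuSu}. Linearity expresses \texttt{Additivity}, and \texttt{Dummy} follows from \texttt{Conditional Nonnegativity} applied to $\pm F$. Dependence on $F$ alone is \texttt{Affine Scale Invariance}, which we extend to reflections and to variables that do not move.

\begin{define}
The \emph{Aumann-Shapley} method $z^\AS$ \cite{AS} is given by $\zeta_i(F) = \int_{-1}^1 \partial_iF(t,\ldots,t)\,dt$. The \emph{Shapley-Shubik} method $z^\ShS$ (see \cite{FM}) raises the coordinates of $u$ from $-1$ to $1$ one at a time, in a uniformly random order, and gives each variable the expected increment of $F$ at its turn.
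\end{define}

Both are admissible, with $\vartheta(z^\AS) = 4/3$ and $\vartheta(z^\ShS) = 0$. In machine learning they are called Integrated Gradients \cite{STY} and Baseline Shapley \cite{SN}. We use three notions of ordinal agreement.

\begin{define}
Vectors $v,v' \in \RR^n$ give the \emph{same ranking} if $v_i-v_j$ and $v_i'-v_j'$ have the same sign (positive, zero, or negative) for all $i,j$. They have a \emph{reversal} if $(v_i-v_j)(v_i'-v_j')<0$ for some $i,j$. They have a \emph{common leader} if some index maximizes both $v_i$ and $v_i'$.
\end{define}

Vectors with the same ranking have no reversal, and vectors with no reversal have a common leader. A property holds \emph{for small changes} if every point of the domain has a neighborhood such that the property holds for all $r,s$ in it. We call $f$ \emph{reversal-free} if $z^\AS$ and $z^\ShS$ have no reversal for any $r,s$. We call $f$ \emph{regular} on a set if none of its first partial derivatives has a zero there.

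\subsection{Statement of results}

Our main result, Theorem~\ref{main}, concerns regular analytic functions on a box. It says that $z^\AS$ and $z^\ShS$ give the same ranking for all changes if and only if
\[
f \in \M, \qquad f = g\Big(\sum_i w_ix_i\Big), \qquad \text{or} \qquad f = g\Big(\prod_i (x_i-a_i)\Big).
\]
We obtain the same list if we only ask for a common leader for small changes. We also obtain it if we ask that all admissible methods give the same ranking for small changes. Thus, among regular analytic functions, these are exactly the ones for which the axioms determine the ranking for small changes.

Theorem~\ref{global} removes regularity. It lists all reversal-free analytic functions on $\RR^n$ that depend on every variable. Here some non-monotone $g$ become possible, while non-affine functions of a product survive only for $n=2$. Theorem~\ref{smooth} instead keeps regularity and replaces analyticity by smoothness, again on $\RR^n$.

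Ranking by absolute value behaves differently. Suppose that $n \geq 3$ and that $f$ is $C^3$ and regular on a dense set. Theorem~\ref{magnitude} shows that if two admissible methods with different cubic constants agree on the largest absolute attribution for small changes, then $f \in \M$. For these functions it gives the conclusion of \cite[Theorem~4.4]{SuSu} from a purely ordinal hypothesis.

\subsection{Equal rankings versus equal attributions}

Equality of the two methods on $\M$ is \cite[Theorem~4.1]{SuSu}, which goes back to Owen's multilinear extension \cite{Owen}, and the converse is \cite[Theorem~4.4]{SuSu}. Later comparisons \cite{FZJN,WKB} also concern numerical values. On the empirical side, Krishna et al.\ \cite{Kri} found that practitioners judge whether explanations agree by their top features and the order of those features, rather than by the values.

The closest ordinal result we know is due to Hama, Mase, and Owen \cite[Appendix~B.2]{HMO}. They observe that the two methods sort the variables alike for an increasing function of a linear form, as in logistic regression. Sufficiency of that family is therefore theirs. Our sufficiency proof rests on one variable dominating another when the two are exchanged. This is the idea behind the desirability relation, which is used to prove ordinal equivalence of power indices and semivalues in \cite{DM,Fre}. Those papers fix a single finite game, whereas we quantify over all changes of one function. We know of no earlier converse for the present problem.

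The converse needs a different argument from that of \cite{SuSu}. Equality of attributions is a linear condition on $f$ that holds for every change. Agreement of rankings gives an equation only for changes on which two variables are tied, and these changes depend on $f$. We are therefore led to overdetermined systems of nonlinear differential equations, which we solve exactly.

\subsection{Notations}

Subscripts on the functions $f$ and $m$ denote partial derivatives, so $f_{iij} = \partial_i^2\partial_jf$. Indices $i,j,k$ in the same formula are distinct unless the context indicates otherwise. Analytic means real analytic, smooth means $C^\infty$, and $|z|$ is the vector $(|z_1|,\ldots,|z_n|)$. A function is \emph{one-signed} if it does not take both a positive and a negative value.

\section{Applications}

Proposition~\ref{third} below gives a quick test. If $f$ is regular and the two methods have a common leader for small changes, then
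\begin{equation}\label{Tij}
T_{ij} = \frac{f_{iij}}{f_i^2f_j}
\end{equation}
is the same for all ordered pairs $i \neq j$.

\begin{example}[Production]
For a Cobb-Douglas function $f = \prod_i x_i^{\alpha_i}$ on the positive orthant, with all $\alpha_i \neq 0$, we have $T_{ij} = (1-1/\alpha_i)f^{-2}$. By Theorem~\ref{main}, the methods always have a common leader exactly when all exponents are equal.
\end{example}

\begin{example}[Portfolio analysis]
The value $x_1x_2+x_3x_4$ of a two-asset portfolio is multilinear, so the methods coincide. For its logarithm on the positive orthant, $T_{13} = 2$ and $T_{12} = -2x_3x_4/(x_1x_2)$. On a logarithmic scale, the methods therefore name different leading variables for some arbitrarily small changes.
\end{example}

\begin{example}[Logistic regression]
Let $f = (1+e^{-w\cdot x})^{-1}$ with all $w_i \neq 0$. The signed attributions are always ranked alike. If $n \geq 3$, Theorem~\ref{magnitude} shows that the methods nevertheless sometimes disagree on the largest absolute attribution.
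\end{example}

\section{Characterizations of functions with a common leader}

\subsection{Small changes and ties}

We begin with basic properties of admissible methods. Part (2) is from \cite{SuSu}, and we include its short proof.

\begin{lemma}\label{basic}
Let $z$ and $z'$ be admissible.
\begin{enumerate}
\item We have $2\min \partial_iF \leq \zeta_i(F) \leq 2\max \partial_iF$. In particular, $z$ is continuous in $(r,s)$.
\item The methods coincide on $\M$. A $C^3$ function on a box lies in $\M$ if and only if $f_{iij}=0$ for all $i \neq j$.
\item If $f$ is $C^3$, $x$ is fixed, and $h \to 0$, then $z_i = 2h_if_i(x)+O(|h|^2)$ and
\begin{equation}\label{expansion}
z_i-z_i' = \frac{\vartheta(z)-\vartheta(z')}{2}\sum_{k \neq i}\big(h_i^2h_kf_{iik}(x)-h_ih_k^2f_{ikk}(x)\big)+o(|h|^3).
\end{equation}
\item We have $z_i-z_j = \zeta_i(F-F^{ij})$. Listing the arguments $u_i,u_j$ first,
\begin{equation}\label{ssdiff}
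z_i^\ShS-z_j^\ShS = \mathbb{E}\big[F(1,-1,\sigma)-F(-1,1,\sigma)\big],
\end{equation}
where $\sigma \in \{\pm1\}^{n-2}$ is random and has the same law as $-\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \texttt{Dummy} and \texttt{Completeness}, the change in a function of one variable is attributed wholly to that variable. Thus $\zeta_i(u_i)=2$, and (1) follows by applying \texttt{Conditional Nonnegativity} to $\pm(F-cu_i)$.

By \texttt{Dummy} and \texttt{Anonymity}, the change in a multilinear monomial is split equally among its variables, so $z=z'$ on $\M$. If all $f_{iij}$ vanish, then $f_{ii}$ depends only on $x_i$. Subtracting a second antiderivative of each $f_{ii}$ leaves a multilinear function. The converse is clear, which proves (2).

The first claim of (3) follows from (1). For the second, (1) lets us replace $F$ by its cubic Taylor polynomial at a cost of $o(|h|^3)$. Modulo $\M$, this polynomial is $\frac12\sum_{i \neq k}h_i^2h_kf_{iik}u_i^2u_k$. On $u_i^2u_k$ the two methods differ by $\vartheta(z)-\vartheta(z')$ for variable $i$, by the opposite amount for variable $k$, and by zero for the others.

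The first claim of (4) is \texttt{Anonymity}. Let $\sigma_k=1$ if $k$ precedes $i$ in the random order, and $\sigma_k=-1$ otherwise. The increment of $F-F^{ij}$ at the turn of $i$ equals the bracket in (\ref{ssdiff}), whether $u_j$ is $1$ or $-1$. Reversing the order changes $\sigma$ to $-\sigma$.
\end{proof}

Next we show that methods with a common leader must change leaders at the same moment.

\begin{lemma}\label{ties}
Let $f$ be $C^3$ and regular on a box containing $x$, and let $z,z'$ be admissible. Let $\xi \in \RR^n$ have $\xi_i=1$ and $|\xi_k|<1$ for $k \neq i,j$. Suppose that either
\begin{itemize}
\item $\xi_j=1$, and $z,z'$ have a common leader for small changes, or
\item $\xi_j=\pm1$, and $|z|,|z'|$ have a common leader for small changes.
\end{itemize}
Then there is a sequence of changes with midpoint $x$, with $h_lf_l(x) = \eps(\xi_l+o(1))$ for all $l$ and $\eps \to 0^+$, on which
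\[
z_i-\xi_jz_j = z_i'-\xi_jz_j' = 0.
\]
\end{lemma}
\begin{proof}
Fix a small $\eta>0$. For $t \in [1-\eta,1+\eta]$, define $h$ by $h_jf_j(x) = \eps t\xi_j$ and $h_lf_l(x) = \eps\xi_l$ for $l \neq j$. Put $d = z_i-\xi_jz_j$ and $d' = z_i'-\xi_jz_j'$. For small $\eps$, Lemma~\ref{basic}(3) shows that $z_i$, $z_i'$, $\xi_jz_j$, and $\xi_jz_j'$ are positive, and that only $i$ and $j$ can be leaders. The hypothesis therefore gives $dd' \geq 0$. Both $d$ and $d'$ equal $2\eps(1-t)+O(\eps^2)$, so $d+d'$ vanishes for some $t$, and there $d=d'=0$. Now let $\eta \to 0$, choosing $\eps$ small enough at each stage.
\end{proof}

\begin{prop}\label{third}
Let $f$ be $C^3$ and regular on a box, and let $z,z'$ be admissible with $\vartheta(z) \neq \vartheta(z')$. If $z,z'$ have a common leader for small changes, or if $|z|,|z'|$ do, then there is a function $T$ such that
\begin{equation}\label{pde}
f_{iij} = Tf_i^2f_j \qquad \text{for all } i \neq j.
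\end{equation}
\end{prop}
\begin{proof}
Along the sequence of Lemma~\ref{ties}, the expansion (\ref{expansion}) shows that $(z_l-z_l')/\eps^3$ tends to a fixed non-zero multiple of
\[
e_l = \sum_{k \neq l}\big(T_{lk}\xi_l^2\xi_k-T_{kl}\xi_l\xi_k^2\big),
\]
with $T_{lk}$ as in (\ref{Tij}). Hence $e_i = \xi_je_j$. For $\xi_j=1$ this reads
\[
2(T_{ij}-T_{ji})+\sum_{k \neq i,j}\big[(T_{ik}-T_{jk})\xi_k-(T_{ki}-T_{kj})\xi_k^2\big] = 0.
\]
The $\xi_k$ range freely over $(-1,1)$, so every coefficient vanishes. Thus $T_{ij}=T_{ji}$ and $T_{ik}=T_{jk}$ for all distinct indices, and all the $T_{ij}$ are equal.
\end{proof}

\subsection{Ranking by absolute value}

Ties between attributions of opposite signs impose one more condition.

\begin{theorem}\label{magnitude}
Let $n \geq 3$, and let $f$ be a $C^3$ function on a box that is regular on a dense subset. Let $z,z'$ be admissible with $\vartheta(z) \neq \vartheta(z')$. Then $|z|$ and $|z'|$ have a common leader for small changes if and only if $f \in \M$, in which case $z=z'$ for all changes.
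\end{theorem}
\begin{proof}
Suppose there is a common leader, and work on a small box where $f$ is regular. Proposition~\ref{third} gives (\ref{pde}). Its proof with $\xi_j=-1$ gives
\[
0 = e_i+e_j = 2T\sum_{k \neq i,j}\xi_k.
\]
Since $n \geq 3$, we get $T=0$. So each $f_{iij}$ vanishes on a dense set, and hence everywhere. Lemma~\ref{basic}(2) now gives $f \in \M$, and it also gives the converse.
\end{proof}

\subsection{Solving the differential equations}

In this subsection $f$ is smooth and regular and satisfies (\ref{pde}). Put
\[
U_i = \frac{1}{f_i}\partial_i, \qquad A_i = \frac{f_{ii}}{f_i^2}, \qquad B_{ij} = \frac{f_{ij}}{f_if_j}.
\]
Then $U_if=1$, $U_if_i = A_if_i$, and $U_jf_i = B_{ij}f_i$. Together with (\ref{pde}), this gives
\begin{equation}\label{frame}
U_jA_i = T-2A_iB_{ij}, \qquad U_iB_{ij} = T-B_{ij}(A_i+B_{ij}).
\end{equation}
Moreover, $f_{iijj} = f_i^2f_j^2\,(U_jT+TA_j+2TB_{ij})$ is symmetric in $i$ and $j$, so
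\begin{equation}\label{transport}
U_iT+TA_i = U_jT+TA_j.
\end{equation}

\begin{lemma}\label{equalA}
Suppose that $T$ has no zero. If $n=2$, suppose also that $z^\AS$ and $z^\ShS$ have a common leader for small changes. Then $A_1 = \cdots = A_n$.
\end{lemma}
\begin{proof}
The case $n=2$ needs a fifth-order expansion and is proved in Appendix~\ref{two}. Let $n \geq 3$. The derivative
\[
f_{iijk} = f_i^2f_jf_k\,(U_kT+2TB_{ik}+TB_{jk})
\]
is symmetric in $j$ and $k$. Comparing with (\ref{transport}) and dividing by $T$, we find that $\beta_i = 2B_{ij}-A_j$ does not depend on the choice of $j \neq i$. By (\ref{frame}),
\[
U_i\beta_i = T-2B_{ij}(B_{ij}+A_i-A_j) = T-\tfrac12(\beta_i+A_i)^2+\tfrac12(A_i-A_j)^2.
\]
Hence $|A_i-A_j| = |A_i-A_k|$ for all distinct $i,j,k$. Three real numbers at equal distances from one another coincide.
\end{proof}

\begin{prop}\label{normal}
Under the hypotheses of Lemma~\ref{equalA}, every point has a neighborhood on which $f = g(m)$, where $g$ is smooth and $m$ is either $\sum_i w_ix_i$ or $\prod_i(x_i-a_i)$.
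\end{prop}
\begin{proof}
\noindent\textit{Step 1: Reduction to a multilinear function}

Write $A$ for the common value of the $A_i$. By (\ref{frame}), $U_iA = T-2AB_{ij} = U_jA$. Thus $dA$ is proportional to $df$, and locally $A$ is a function of $f$. Choose a function $\varphi$ of one variable with $\varphi''+A\varphi'=0$ and $\varphi' \neq 0$, and put $m = \varphi(f)$. Then $m_{ii} = f_i^2(\varphi''+A\varphi')=0$. So $m$ is multilinear and regular, and $f=g(m)$ with $g = \varphi^{-1}$.

\noindent\textit{Step 2: Identifying the multilinear function}

Substituting $f=g(m)$ in (\ref{pde}) gives
\[
T\,g'(m)^3 = g'''(m)+2g''(m)\frac{m_{ij}}{m_im_j}.
\]
As $T \neq 0$, the function $g''$ vanishes on no interval. By continuity, $\lambda = m_{ij}/(m_im_j)$ is independent of the pair $i \neq j$. If $\lambda$ is identically zero, then $m$ is affine.

Otherwise, pass to a smaller box where $\lambda \neq 0$. Since $m_i$ and $m_{ij}$ do not depend on $x_i$,
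\[
\partial_i(1/\lambda) = \partial_i(m_im_j/m_{ij}) = m_i \qquad \text{for every } i.
\]
So $1/\lambda = m-c$ for a constant $c$, and $\partial_i\partial_j\log|m-c| = \lambda m_{ij}-\lambda^2m_im_j = 0$. Hence $m-c$ is a product of functions of one variable. These are affine and non-constant, so $m = c+C\prod_i(x_i-a_i)$. This is an identity of polynomials, so it holds on the original neighborhood. In both cases we absorb the extra constants into $g$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{main}
Let $f$ be analytic and regular on a box $\Omega \subset \RR^n$, where $n \geq 2$. The following are equivalent.
\begin{enumerate}
\item[(a)] $z^\AS$ and $z^\ShS$ have a common leader for small changes.
\item[(b)] $z^\AS$ and $z^\ShS$ give the same ranking for all $r,s \in \Omega$.
\item[(c)] All admissible methods give the same ranking for small changes.
\item[(d)] Either $f \in \M$, or $f = g(m)$, where $m$ is $\sum_i w_ix_i$ or $\prod_i(x_i-a_i)$, and $g$ is analytic with $g' \neq 0$ on $m(\Omega)$.
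\end{enumerate}
If $n \geq 3$, the two methods in (a) may be replaced by any two admissible methods with different cubic constants.
\end{theorem}
\begin{proof}
Clearly (b) implies (a), and (c) implies (a) for any pair of methods.

\noindent\textit{Step 1: (a) implies (d)}

Proposition~\ref{third} gives (\ref{pde}), also in the more general form of (a). If $T$ is identically zero, then $f \in \M$. Otherwise Proposition~\ref{normal} applies on a small box. By analyticity, one of the systems
\[
w_jf_i = w_if_j \qquad \text{or} \qquad (x_i-a_i)f_i = (x_j-a_j)f_j
\]
then holds throughout $\Omega$. In the first case the level sets of $m$ in $\Omega$ are convex. In the second, $x_i-a_i$ has no zero on $\Omega$, since otherwise $f_j$ would vanish at a point with $x_i=a_i$ and $x_j \neq a_j$. The level sets of $m$ are then convex in the coordinates $\log|x_i-a_i|$. In both cases $f$ is constant on each level set, which gives (d).

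\noindent\textit{Step 2: (d) implies (b) and (c)}

For $f \in \M$, use Lemma~\ref{basic}(2). Otherwise let $M(u) = m(x_1+h_1u_1,\ldots,x_n+h_nu_n)$. Then
\[
M-M^{ij} = \delta\,(u_i-u_j)\,\pi(u).
\]
For a sum, $\delta = w_ih_i-w_jh_j$ and $\pi=1$. For a product,
\[
\delta = h_i(x_j-a_j)-h_j(x_i-a_i), \qquad \pi(u) = \prod_{k \neq i,j}(x_k-a_k+h_ku_k),
\]
and $\pi$ has no zero because $f$ is regular. By Lemma~\ref{basic}(4), every admissible method satisfies
\[
z_i-z_j = \delta\,\zeta_i\big((u_i-u_j)G\big), \qquad G = \pi\int_0^1 g'\big(tM+(1-t)M^{ij}\big)\,dt.
\]
The function $G$ has constant non-zero sign, so it suffices to show that $\zeta_i((u_i-u_j)G)$ has that sign. For Aumann-Shapley this quantity is $\int_{-1}^1G(t,\ldots,t)\,dt$. For Shapley-Shubik it is an average of values of $2G$ at vertices of the cube. This proves (b).

When $r$ and $s$ are close to a given point, $|G|$ is bounded away from zero and $\partial_iG = O(|h|)$. So $\partial_i((u_i-u_j)G) = G+(u_i-u_j)\partial_iG$ has the sign of $G$ on the whole cube. Lemma~\ref{basic}(1) now proves (c).
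\end{proof}

\begin{remark}
For $n=2$, \texttt{Completeness} gives $z_1^2-z_2^2 = (z_1-z_2)(f(s)-f(r))$. For every function in (d), the two methods therefore also rank absolute values alike. So Theorem~\ref{magnitude} does need $n \geq 3$.
\end{remark}

\section{Reversal-free functions on the whole space}

We now return to functions on $\RR^n$, the setting of \cite{SuSu}, and allow partial derivatives to vanish. The task is to decide which outer functions $g$ can occur.

\subsection{Functions of a sum}

\begin{lemma}\label{sum}
Let $g$ be analytic and non-constant on $\RR$. Then $g(x_1+\cdots+x_n)$ is reversal-free if and only if $g$ is monotone, or some translate of $g$ is even and
\begin{itemize}
\item monotone on $[0,\infty)$, if $n=2$;
\item convex or concave, if $n \geq 3$.
\end{itemize}
\end{lemma}
\begin{proof}
\noindent\textit{Step 1: Reduction to one variable}

Define
\[
E_c(v) = g'(c+v)+g'(c-v), \qquad D_c(v) = \int_0^1E_c(tv)\,dt,
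\]
so that $vD_c(v) = g(c+v)-g(c-v)$ and $D_c(0) = E_c(0) = 2g'(c)$. With $c = \sum_l x_l$, the definition of $z^\AS$ and (\ref{ssdiff}) give
\begin{align*}
z_i^\AS-z_j^\AS &= (h_i-h_j)\,D_c(h_1+\cdots+h_n),\\
z_i^\ShS-z_j^\ShS &= (h_i-h_j)\,\mathbb{E}\int_0^1E_c\Big(t(h_i-h_j)+\sum_{k \neq i,j}\sigma_kh_k\Big)\,dt.
\end{align*}
The second line uses the symmetry of $\sigma$.

For $n=2$, the factors after $h_1-h_2$ are $D_c(h_1+h_2)$ and $D_c(h_1-h_2)$. So the function is reversal-free exactly when every $D_c$ is one-signed.

For $n \geq 3$, it is reversal-free exactly when every $E_c$ is one-signed. Sufficiency is clear from the formulas. For necessity, take $h = (b+\eps,b-\eps,v,0,\ldots,0)$ and let $\eps \to 0$. We get $D_c(2b+v)E_c(v) \geq 0$ for all $b$ and $v$. If $D_c$ has a non-zero value, this makes $E_c$ one-signed. Otherwise $E_c = (vD_c)'$ is identically zero.

\noindent\textit{Step 2: When every $D_c$ is one-signed}

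This holds if $g$ is monotone. It also holds if $g$ is even and monotone on $[0,\infty)$, since $|c+v|-|c-v|$ has the sign of $c$ for $v>0$.

Conversely, suppose that every $D_c$ is one-signed and that $g'$ changes sign at $c_0$. Then $D_c \geq 0$ for $c$ just to one side of $c_0$, and $D_c \leq 0$ just to the other. So $D_{c_0}=0$, and $g$ is symmetric about $c_0$. A second sign change would make $g$ periodic. Each function $v \mapsto g(c+v)-g(c-v)$ would then be odd, periodic, and one-signed for $v>0$, hence zero, and $g$ would be constant. So $c_0$ is the only sign change, as required.

\noindent\textit{Step 3: When every $E_c$ is one-signed}

This holds if $g$ is monotone. If $g$ is even, then $E_c(v) = g'(v+c)-g'(v-c)$, which is one-signed when $g$ is convex or concave.

Conversely, suppose that every $E_c$ is one-signed and that $g$ is not monotone. Every $D_c$ is then one-signed. By Step 2, after a translation and a change of sign, $g$ is even and increasing on $[0,\infty)$. For a dense set of $c>0$ we have $E_c(0)>0$, and so $g'(v+c) \geq g'(v-c)$ for all $v$. Hence $g$ is convex.
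\end{proof}

\subsection{Functions of a product}

\begin{lemma}\label{product}
Let $g$ be analytic and non-constant on $\RR$. For $n=2$, the function $g(x_1x_2)$ is reversal-free on $\RR^2$ if and only if $g$ is monotone. For $n \geq 3$, the function $g(x_1\cdots x_n)$ is reversal-free on $\RR^n$ if and only if $g$ is affine.
\end{lemma}
\begin{proof}
Put $P = s_1r_2$, $Q = r_1s_2$, and $\gamma(t) = (1-t)r+ts$, so that $\gamma_1'\gamma_2-\gamma_1\gamma_2' = P-Q$. Near $0$, write $g'(t) = \beta t^k+O(t^{k+1})$ with $\beta \neq 0$.

\noindent\textit{Step 1: Two variables}

Here
\begin{equation}\label{prodtwo}
z_1^\AS-z_2^\AS = (P-Q)\int_0^1g'(\gamma_1\gamma_2)\,dt, \qquad z_1^\ShS-z_2^\ShS = g(P)-g(Q).
\end{equation}
So monotonicity is sufficient. Conversely, suppose there is no reversal. Divide the product of these expressions by $(P-Q)^2$, and let $r \to (-1,c)$ and $s \to (1,-c)$. We obtain
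\begin{equation}\label{mirror}
g'(c)\int_0^1g'(-ct^2)\,dt \geq 0 \qquad \text{for all } c \in \RR.
\end{equation}
Letting $c \to 0$ shows that $k$ is even, and we may assume $\beta>0$. If $g'$ takes a negative value, then $c_0 = \inf\{|c| : g'(c)<0\}$ is positive. The integral in (\ref{mirror}) is positive at $c = \pm c_0$, and so also nearby. Hence $g' \geq 0$ near $\pm c_0$, contradicting the definition of $c_0$.

\noindent\textit{Step 2: Three or more variables}

If $g$ is affine, the function is multilinear. Conversely, suppose there is no reversal. Let the third variable change from $a$ to $b>0$, and hold all later variables at $1$. Then
\begin{align*}
z_1^\AS-z_2^\AS &= (P-Q)\int_0^1\gamma_3\,g'(\gamma_1\gamma_2\gamma_3)\,dt,\\
z_1^\ShS-z_2^\ShS &= \tfrac12\big[g(aP)-g(aQ)+g(bP)-g(bQ)\big].
\end{align*}
Divide the product by $(P-Q)^2$, and let $r_1,r_2 \to p$ and $s_1,s_2 \to 2$. This gives
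\[
\big[a\,g'(2pa)+b\,g'(2pb)\big]\int_0^1\gamma_3\,g'(\gamma_1^2\gamma_3)\,dt \geq 0.
\]
The bracket equals $\beta(2p)^k(a^{k+1}+b^{k+1})+O(p^{k+1})$. It takes both signs arbitrarily close to $(p,a) = (0,-b)$: vary $a$ if $k$ is even, and the sign of $p$ if $k$ is odd. So the integral vanishes at that point, which means that
\[
\int_{-1}^1t\,g'\big(bt(1+t)^2\big)\,dt = 0 \qquad \text{for all } b>0.
\]
Expanding in $b$ gives $g^{(l+1)}(0)\int_{-1}^1t^{l+1}(1+t)^{2l}\,dt = 0$ for every $l \geq 1$. These integrals are positive, because $(1+t)^{2l}>(1-t)^{2l}$ for $0<t \leq 1$. Hence $g$ is affine.
\end{proof}

\subsection{The classification}

\begin{theorem}\label{global}
Let $f:\RR^n \to \RR$ be analytic and depend on each of its $n \geq 2$ variables. Then $f$ is reversal-free if and only if it has one of the following forms, with $g$ analytic on $\RR$.
\begin{enumerate}
\item $f \in \M$.
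\item $f = g(w\cdot x)$ with $g$ monotone.
\item $f = g(w\cdot x+b)$ with $g$ even and either convex or concave.
\item $n=2$ and $f = g(w\cdot x+b)$ with $g$ even and monotone on $[0,\infty)$.
\item $n=2$ and $f = g\big((x_1-a_1)(x_2-a_2)\big)$ with $g$ monotone.
\end{enumerate}
\end{theorem}
\begin{proof}
Invertible affine changes of the individual variables do not affect the attributions. So Lemmas~\ref{basic}, \ref{sum}, and~\ref{product} give sufficiency.

Conversely, let $f \notin \M$ be reversal-free. Since $f$ is regular on a dense open set, there is a box on which $f$ is regular and some $f_{iij}$ has no zero. By Propositions~\ref{third} and~\ref{normal}, $f=g(m)$ near a point $p$, with $m$ a sum or a product. On the line through $p$ parallel to the first axis, $m$ is affine and non-constant. Restricting $f$ to this line therefore extends $g$ analytically to $\RR$. By analyticity $f=g(m)$ on $\RR^n$, and Lemmas~\ref{sum} and~\ref{product} finish the proof.
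\end{proof}

\subsection{Smooth functions}

For regular functions on $\RR^n$, a reflection argument can replace analytic continuation.

\begin{theorem}\label{smooth}
A smooth regular function $f$ on $\RR^n$ is reversal-free if and only if $f \in \M$ or $f = g(w\cdot x)$ for a smooth function $g$.
\end{theorem}
\begin{proof}
Step 2 of the proof of Theorem~\ref{main} does not use analyticity, and it gives sufficiency. For necessity, reflect variables so that all $f_i>0$. Equation (\ref{pde}) holds, and if $f \notin \M$, then $T(p) \neq 0$ for some $p$.

\noindent\textit{Step 1: Extending along level sets}

Any two points of a level set of $f$ are joined by a smooth curve in it. Indeed, for each $q$ on the segment between them, the line $q+t(1,\ldots,1)$ crosses the level set exactly once, and transversally. The fields $U_i-U_j$ span the tangent spaces of the level set. So (\ref{transport}) gives a homogeneous linear differential equation for $T$ along the curve. It follows that $T$ has no zero on the connected open set $N = f^{-1}(f(V))$, where $V$ is a small ball around $p$.

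By Proposition~\ref{normal}, the ratios $f_i/f_j$ are locally rational on $N$, and hence analytic. If $f=g(m)$ near $p$, then $m_jf_i = m_if_j$ on all of $N$. After affine changes of the variables, either $m = \sum_i x_i$, or $m = \prod_i x_i$ and $p$ is in the positive orthant. Use the coordinates $y_i=x_i$ in the first case, and $y_i = \log x_i$ on the orthant in the second. In both cases $y$ ranges over $\RR^n$, and on $N$ the function $f$ is locally a function of $\sum_l y_l$.

Consider a hyperplane $\sum_l y_l = \text{const}$ through a point $q \in N$. Its subset where $f=f(q)$ lies in $N$, so this subset is both open and closed, and it is the whole hyperplane. Hence $f$ is a function of $\sum_l y_l$ on some open slab $\{\sum_l y_l \in I\}$.

\noindent\textit{Step 2: Extending across level sets}

Put $\psi = \partial f/\partial y_i-\partial f/\partial y_j$, and let $y(t)$ be any line along which $y_i$ and $y_j$ increase at unit speed while the other coordinates stay fixed. This is also a straight path in the original coordinates. It lies in the slab for $t$ in a non-empty open interval $J$.

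For $t_0 \in J$ and $v \in \RR$, consider the change from $y(t_0-v)$ to $y(t_0+v)$. By (\ref{ssdiff}), $z_i^\ShS-z_j^\ShS$ is the difference of two values of $f$ on the hyperplane through $y(t_0)$, so it is zero. It is also strictly monotone in $s_i$. Since there is no reversal, we must have
\[
0 = z_i^\AS-z_j^\AS = \int_{t_0-v}^{t_0+v}\psi(y(t))\,dt.
\]
Thus $\psi(y(t))$ is odd about every $t_0 \in J$. It therefore has all small periods, and so it is zero. Hence $\psi$ vanishes identically for each pair $i,j$.

In the first case this says that $f$ is a function of $\sum_i x_i$. In the second it says that $x_if_i = x_jf_j$ on the closed orthant, which contradicts regularity at a point with $x_i=0$ and $x_j=1$.
\end{proof}

\begin{remark}
The list in Theorem~\ref{global} is incomplete for functions that are neither analytic nor regular. Let $f = e^{-1/(x_1x_2)}$ on the open positive quadrant and $f=0$ elsewhere. This function is smooth and has none of the listed forms, even with smooth $g$. As in (\ref{prodtwo}), $z_1^\AS-z_2^\AS$ is a non-negative multiple of $P-Q$. If $z_1^\ShS>z_2^\ShS$ and $P \leq Q$, then $s_1,r_2>0>r_1,s_2$. In that case the segment from $r$ to $s$ misses the open quadrant, and $z^\AS=0$. By symmetry, $f$ is reversal-free.
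\end{remark}

\appendix

\section{Proof of Lemma~\ref{equalA} for two variables}\label{two}

Let $n=2$ and put $\omega = f_{12}$. Equation (\ref{pde}) says that $d\omega = Tf_1f_2\,df$. Locally, therefore,
\begin{equation}\label{KG}
f_{12} = \Phi(f), \qquad \Phi'(f) = Tf_1f_2 \neq 0,
\end{equation}
for a smooth function $\Phi$. This is a nonlinear Klein-Gordon equation with arbitrary nonlinearity, and it has many solutions with $A_1 \neq A_2$. We exclude them by using the next term in the expansion at a tie. Put $\alpha = 3\Phi''/(4\Phi')$. Below, primes denote derivatives with respect to the value of $f$.

\begin{proof}
\noindent\textit{Step 1: A second differential equation}

Fix $x$. Lemma~\ref{ties} gives changes with $h_lf_l(x) = \eps(1+o(1))$ on which both methods tie. Write $X = h_1\partial_1$ and $Y = h_2\partial_2$. With all derivatives evaluated at $x$, Taylor's formula gives
\begin{align*}
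0 = z_1^\AS-z_2^\AS &= 2(X-Y)\Big[1+\frac{(X+Y)^2}{6}+\frac{(X+Y)^4}{120}\Big]f+O(\eps^7),\\
0 = z_1^\ShS-z_2^\ShS &= 2(X-Y)\Big[1+\frac{(X-Y)^2}{6}+\frac{(X-Y)^4}{120}\Big]f+O(\eps^7).
\end{align*}
Subtracting and dividing by $\frac43h_1h_2$, we get
\[
(X-Y)\Big[1+\frac{X^2+Y^2}{10}\Big]\omega = O(\eps^5).
\]
The Shapley-Shubik tie means that $f(s_1,r_2) = f(r_1,s_2)$. By (\ref{KG}), $\omega$ also takes equal values at these two points, so
\[
(X-Y)\Big[1+\frac{(X-Y)^2}{6}\Big]\omega = O(\eps^5).
\]
Subtract the last two equations, divide by $\eps^3$, and let $\eps \to 0$. The result is
\begin{equation}\label{cubic}
(X^3-6X^2Y+6XY^2-Y^3)\,\omega = 0,
\end{equation}
where $X$ and $Y$ now denote the constant coefficient operators $\partial_1/f_1(x)$ and $\partial_2/f_2(x)$. By the chain rule and (\ref{pde}),
\begin{align*}
X^3\omega &= \Phi'''+3\Phi''A_1+\Phi'\,(U_1A_1+2A_1^2),\\
X^2Y\omega &= \Phi'''+\Phi''\,(A_1+2B_{12})+\Phi'T,
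\end{align*}
and symmetrically for $Y^3\omega$ and $XY^2\omega$. Substituting in (\ref{cubic}) and dividing by $\Phi'$ gives
\begin{equation}\label{second}
U_1A_1-U_2A_2 = (A_1-A_2)(4\alpha-2A_1-2A_2).
\end{equation}

\noindent\textit{Step 2: A change of coordinates}

Write $A_1 = S+D$ and $A_2 = S-D$, and suppose that $D \neq 0$ at some point. Put $\kappa = 1/(f_1f_2)$, so that $B_{12} = \Phi\kappa$, $T = \Phi'\kappa$, and $U_l\kappa = -\kappa(A_l+\Phi\kappa)$. We have $U_1f=U_2f=1$ and $(U_1-U_2)\kappa = -2D\kappa \neq 0$. As in the classical hodograph method, we may therefore take $(f,\kappa)$ as local coordinates. Since $\Phi' \neq 0$, we can work on a rectangle in these coordinates on which $D \neq 0$ and $\Phi \neq 0$.

With $K = \kappa\partial_\kappa$ and $L = \partial_f-(S+\Phi\kappa)K$, we have $U_1 = L-DK$ and $U_2 = L+DK$. Take half the sum and half the difference of the formulas for $U_2A_1$ and $U_1A_2$ in (\ref{frame}), and rewrite (\ref{second}). This gives
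\begin{align}
LS+D\,KD &= \Phi'\kappa-2\Phi\kappa S, \label{h1}\\
LD+D\,KS &= -2\Phi\kappa D, \label{h2}\\
LD-D\,KS &= 4D(\alpha-S). \label{h3}
\end{align}

\noindent\textit{Step 3: Integrating in $\kappa$}

Subtracting (\ref{h3}) from (\ref{h2}) gives $KS = 2S-2\alpha-\Phi\kappa$. Hence
\[
S = \alpha+\Phi\kappa+c\kappa^2
\]
for a smooth function $c=c(f)$. Put $Z=D^2$. Then (\ref{h1}) becomes
\[
\tfrac12KZ = -\alpha'-\alpha\Phi\kappa+(2\alpha c-c')\kappa^2+3\Phi c\kappa^3+2c^2\kappa^4.
\]
So for a smooth function $e=e(f)$,
\begin{equation}\label{Z}
Z = -2\alpha'\log|\kappa|+e-2\alpha\Phi\kappa+(2\alpha c-c')\kappa^2+2\Phi c\kappa^3+c^2\kappa^4.
\end{equation}

\noindent\textit{Step 4: Comparing coefficients}

Multiplying (\ref{h2}) by $2D$ gives
\[
\partial_fZ-(\alpha+2\Phi\kappa+c\kappa^2)\,KZ+(6\Phi\kappa+4c\kappa^2)\,Z = 0.
\]
Substitute (\ref{Z}). The functions $\kappa^l$ and $\kappa^l\log|\kappa|$ are linearly independent on any interval, so each of their coefficients vanishes.

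The coefficient of $\kappa\log|\kappa|$ is $-12\alpha'\Phi$, so $\alpha$ is constant. The coefficient of $\kappa^3$ is $2c(\Phi'-4\alpha\Phi)$. If $c \neq 0$ on some interval, then $\Phi' = 4\alpha\Phi$ there, and so $\Phi''/\Phi' = 4\alpha$. But $\Phi''/\Phi' = 4\alpha/3$ by the definition of $\alpha$. This forces $\alpha=0$ and then $\Phi'=0$, contradicting (\ref{KG}). Hence $c$ is identically zero.

The coefficient of $\kappa^2$ is now $-8\alpha\Phi^2$, so $\alpha=0$. The coefficient of $\kappa$ is then $6\Phi e$, so $e=0$. By (\ref{Z}) we have $Z=0$, contradicting $D \neq 0$. Therefore $A_1=A_2$.
\end{proof}

\end{document}
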